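# Low-Degree Limits of Two-Class Gaussian Clustering for Arbitrary Signal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-class clustering from Gaussian vectors $X_i=\ell_i\mu+\sigma Z_i\in\mathbb R^p$, $1\le i\le n$, with unknown labels $\ell_i=\pm1$ and known $\sigma$. The signal $\mu$ lies in a given set $\Theta$, which is arbitrary.

We show that the computational limit of this problem, with hardness measured by low-degree polynomials, is determined by the learning curve of classification. Let $\Gamma_D(t)$ be the best worst-case squared signal-to-noise ratio of a linear classifier that is trained on $t$ labeled samples by a polynomial of degree $D$. The criterion is
$$\Gamma_D(t)\ge t/n\qquad\text{for all }\sqrt n\le t\le n .$$

Suppose the criterion holds, $1/\sigma$ exceeds a fixed polynomial in $D$ and $\log n$, and $D\lceil\log n\rceil\log(np)\le n$. Then an algorithm that is given the training rules recovers all labels, with high probability, in time $(np)^{O(D\log n)}$. The time is polynomial when $D$ is fixed and $\sigma$ is polynomially small. If the criterion fails, there is a prior on $\Theta$ under which every polynomial of degree $D$ has correlation at most $(15D/\sigma)^2$ with $\ell_1\ell_2$.

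As an application, we find the phase diagram when the useful features form a rare and weak sub-array.

## 1 Introduction

### 1.1 Background

In high dimensional clustering, one usually knows something about the features that separate the classes. They may be few, or share a sign, or form a pathway or a block of genes and tissues. We ask how much of this knowledge a fast method can use. The model is
$$X=\ell\mu'+\sigma Z,\qquad \ell\in\{-1,1\}^n,\qquad \mu\in\Theta\subset\mathbb R^p,\tag{1.1}$$
where $Z$ has i.i.d. $N(0,1)$ entries, $\sigma$ is known, and $\Theta$ is any nonempty set. The goal is to recover $\ell$ up to a global sign.

The thesis [Wang 2014] found the statistical limit of (1.1) for rare and weak signals. Its lower bound rests on the fact that clustering is at least as hard as classification. For sparse signals, its matching upper bound uses exhaustive search. The thesis asks whether an algorithm can reach the limit, and suggests extending the study to the structured sets of [Addario-Berry 2010]. Later, [Jin 2017] gave a smaller region in which tractable methods succeed, and conjectured that it is the right one.

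The comparison with classification does not explain this smaller region. In the rare and weak model, simple methods already reach the classification boundary. We show that classification does explain it, for every $\Theta$, once it is considered at all sample sizes between $\sqrt n$ and $n$.

### 1.2 The classification curve

With $t$ labeled samples and unit noise, the sufficient statistic is
$$Y_t=\mu+g/\sqrt t,\qquad g\sim N(0,I_p).$$
We allow any real $t>0$. A weight vector $w\ne0$ classifies a new sample with error $\Phi(-\sqrt{\mathrm{snr}(w)})$, up to the naming of the classes, where
$$\mathrm{snr}(w)=\langle w,\mu\rangle^2/\|w\|^2 .$$

Fix an integer $D\ge1$. A *rule* is a nonzero polynomial map $m:\mathbb R^p\to\mathbb R^p$ of degree at most $D$. It turns $Y_t$ into a weight vector. A *randomized rule* is drawn from finitely many rules, independently of the data.

**Definition 1.1.** The *classification curve* and the *clustering index* of $\Theta$ are
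$$\Gamma_D(t)=\sup_m\ \inf_{\mu\in\Theta}\ \frac{E\langle m(Y_t),\mu\rangle^2}{E\|m(Y_t)\|^2},\qquad \Lambda_D=\inf_{\sqrt n\le t\le n}\frac{n\,\Gamma_D(t)}{t},$$
where the supremum is over randomized rules.

Call a rule *$(t,\gamma)$-good for $\mu$* if the ratio above is at least $\gamma$. A *training list at $t$* is a list of at most $(p+1)^{D+1}$ rules that contains a $(t,t/n)$-good rule for every $\mu\in\Theta$. It does not depend on the data.

### 1.3 Fundamental limit for clustering

**Theorem 1.2 (Possibility).** *There is an absolute constant $C$ with the following property. Let $n\ge36$, let $R\ge1$ be an integer with $DR\log(np)\le n$, and suppose that*
$$\Lambda_D\ge1,\qquad \sigma^{-2}\ge C\,D^2(D+R)\,n^{1/R}\log^2n .$$
*Then training lists exist at all $t\in[\sqrt n,n]$. Given at most $R+1$ of these lists, the algorithm of Section 2.3 uses $(np)^{O(DR)}$ arithmetic operations and Gaussian draws. For every $\mu\in\Theta$ and every $\ell$, it returns $\ell$ or $-\ell$ with probability at least $1-1/n$.*

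**Theorem 1.3 (Impossibility for polynomials).** *Suppose that $\Lambda_D<1$. Then there is a finitely supported prior on $\Theta$ with the following property. Draw $\mu$ from it, and draw $\ell$ uniformly and independently. For every $\sigma>0$, every $i\ne j$, and every polynomial $F$ of degree at most $D$,*
$$\big|E[F(X)\,\ell_i\ell_j]\big|\le\Big(\frac{15D}{\sigma}\Big)^2\sqrt{E\,F(X)^2}.$$

Every set $\Theta$ has either $\Lambda_D\ge1$ or $\Lambda_D<1$. The curve $\Gamma_D$ is nondecreasing (Section 2.1), and replacing $\Theta$ by $a\Theta$ replaces $\Gamma_D(t)$ by $a^2\Gamma_D(a^2t)$. The index therefore increases with the signal strength, and the phase transition is where it crosses 1.

When $n$ is a power of $p$, there are two natural choices of parameters.

- With $D$ polylogarithmic and $R=\lceil\log n\rceil$, the theorems locate the critical strength up to a polylogarithmic factor, and the time is quasi-polynomial.
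- With $D$ and $R$ fixed, they locate it up to an arbitrarily small power of $n$, and the time is polynomial.

Note also that $\Gamma_D(\sqrt n)\ge1$ implies $\Lambda_D\ge1$. So any structure that polynomial rules can classify from $t$ labeled samples can be clustered from $t^2$ unlabeled samples, at the noise level of Theorem 1.2. Section 3 shows that, for polynomials, the square cannot be improved.

### 1.4 Key idea of the approach

A classifier with $\mathrm{snr}=\gamma\le1$ assigns noisy labels to the $n$ samples, and these are worth about $n\gamma$ true labels. Retraining thus maps $t$ to $n\Gamma_D(t)$. It makes progress as long as the curve stays above the line $t/n$.

The curve below $\sqrt n$ does not matter. The matrix $X'X/n$ estimates $\mu\mu'$ with entrywise noise of order $n^{-1/2}$, and for weak signals so does $Y_tY_t'$ at $t=\sqrt n$. We use this to start the iteration without labels.

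The main point is the converse: no polynomial can get past a sample size at which retraining stalls. To prove it, we put all derivatives of $E[F(X)\mid\ell,\mu]$ into one generating function. The bound on the classification curve then becomes a differential inequality for that function.

### 1.5 Related works

The ratio $\mathrm{snr}(w)$ underlies the choice of thresholds in [Donoho 2008] and [Wang 2014]. The map $t\mapsto n\Gamma_D(t)$ is a coarse form of the state evolution of message passing [Lesieur 2016, Aubin 2019]. Retraining on estimated labels is a familiar device [Frei 2022, Ma 2026], and so is the Gaussian cloning that we use [Brennan 2018].

For the low-degree method, see [Kunisky 2019]. The correlation criterion of Theorem 1.3 is due to [Schramm 2022]. Expanding a polynomial in Hermite polynomials of the noise is also the starting point there and in [Sohn 2025].

The closest earlier results are as follows.

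- [Löffler 2022] and [Even 2025] prove low-degree lower bounds for sparse clustering under specific priors.
- [Montanari 2025] proves that message passing is optimal among constant-degree polynomials for rank-one estimation with i.i.d. coordinates. That result has sharp constants, which ours does not.
- [Tsirkas 2026] relates low-degree estimation bounds to monotonicity of the Franz–Parisi potential, under conditions on the prior, and applies this to sparse clustering.
- [Wang 2023] asks whether the barriers of sparse PCA persist under further structure, and gives evidence of hardness for paths and trees.

To our knowledge, no earlier work gives a lower bound and a matching algorithm for arbitrary signal sets. Our bound concerns clustering itself, so it also applies where detecting the signal is easy.

### 1.6 Content

Section 2 derives the two theorems from a comparison theorem and four lemmas. Section 3 computes phase diagrams and discusses the scope of the results. Section 4 contains the remaining proofs.

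## 2 Main Proof

### 2.1 Some useful facts

Throughout, $\|\cdot\|$ is the Euclidean norm of an array. For a vector-valued polynomial $\psi$, let $\nabla^k\psi$ be the array of all ordered partial derivatives of order $k$, and put
$$J_t\psi(x)=\Big(\nabla^k\psi(x)\big/\sqrt{k!\,t^k}\Big)_{k\ge0}.$$

The *mean function* of a polynomial $m$ at level $t$ is $\psi(x)=E\,m(x+g/\sqrt t)$. The map $m\mapsto\psi$ is a degree-preserving bijection, and we call $m$ the *unbiased estimator* of $\psi$ at level $t$. Parseval's identity for Hermite polynomials gives
$$E\|m(x+g/\sqrt t)\|^2=\|J_t\psi(x)\|^2 .\tag{2.1}$$
The same holds with different levels on different blocks of coordinates.

If $\psi$ takes values in $\mathbb R^p$, write $\mu\cdot J_t\psi$ for the contraction of its output index with $\mu$. Applying (2.1) to $\langle m,\mu\rangle$, with $\mu$ held fixed, gives
$$E\langle m(\mu+g/\sqrt t),\mu\rangle^2=\|\mu\cdot J_t\psi(\mu)\|^2.\tag{2.2}$$

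**Definition 2.1.** A finitely supported law of $\mu$ is a *$(t,\gamma)$-barrier* if every rule $m$ satisfies
$$E\langle m(Y_t),\mu\rangle^2\le\gamma\,E\|m(Y_t)\|^2,$$
where the expectations now include $\mu$.

A $(t,\gamma)$-barrier supported on $\Theta$ forces $\Gamma_D(t)\le\gamma$. It is also a $(t',\gamma)$-barrier for $t'\le t$: write $Y_{t'}$ as $Y_t$ plus independent noise, and condition on that noise. With the next lemma, this shows that $\Gamma_D$ is nondecreasing.

**Lemma 2.2.** *Let $t,\gamma>0$. If $\Gamma_D(t)<\gamma$, then $\Theta$ supports a $(t,\gamma)$-barrier. If $\Gamma_D(t)\ge\gamma$, then some list of at most $(p+1)^{D+1}$ rules contains a $(t,\gamma)$-good rule for every $\mu\in\Theta$.*

### 2.2 Lower bound

The following theorem treats the two factors of a rank-one matrix in the same way. It says that a polynomial of the matrix can be imitated from separate noisy observations of the factors.

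**Theorem 2.3 (Comparison).** *Let $u\in\mathbb R^n$ and $v\in\mathbb R^p$ be independent. Suppose their laws are an $(s,\alpha)$-barrier and a $(t,\gamma)$-barrier, respectively. Let $X=uv'+\sigma Z$, where*
$$\sigma^2\ge4D\Big(\frac\alpha t+\frac\gamma s+\frac{2D}{st}\Big).\tag{2.3}$$

*(a) Let $g,\tilde g$ be independent standard Gaussian vectors. For every polynomial $F$ of degree at most $D$, there is a polynomial $G$ of $(u+\tilde g/\sqrt s,\ v+g/\sqrt t)$ such that*
$$E[G\mid u,v]=E[F(X)\mid u,v],\qquad EG^2\le2\,EF(X)^2 .$$

*(b) The law of $uv'$ is a $(\sigma^{-2},2\alpha\gamma)$-barrier.*

**Lemma 2.4.** *For $0<s\le1$, the uniform law on $\{-1,1\}^n$ is an $(s,\,6ns+9D)$-barrier.*

**Proof of Theorem 1.3.** Choose $t\in[\sqrt n,n]$ with $\Gamma_D(t)<t/n$. By Lemma 2.2, $\Theta$ supports a $(t,\gamma)$-barrier with $\gamma=t/n$. This is our prior.

Put $\delta=72D^2/\sigma^2$. If $\delta>1$, the claim follows from the Cauchy–Schwarz inequality. Otherwise take $s=\delta t/n\le1$ and $\alpha=6ns+9D$. Since $t^2\ge n$,
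$$\frac\alpha t+\frac\gamma s+\frac{2D}{st}\le6+9D+\frac1\delta+\frac{2D}\delta\le\frac{18D}\delta .$$
So (2.3) holds for $u=\ell$ and $v=\mu$. Let $G$ be given by Theorem 2.3(a).

Given $y=\ell+\tilde g/\sqrt s$ and the noisy copy of $\mu$, the labels are independent with means $\bar\ell_i=\tanh(sy_i)$. The $\bar\ell_i$ are i.i.d., and $E\bar\ell_i^2\le s^2+s\le2\delta$. Hence
$$|E[F\ell_i\ell_j]|=|E[G\ell_i\ell_j]|=|E[G\bar\ell_i\bar\ell_j]|\le2\sqrt2\,\delta\sqrt{EF^2}.$$
Finally, $2\sqrt2\cdot72<15^2$. □

### 2.3 Upper bound

Let $c_0$ be a small absolute constant, and set
$$H=\lceil25\log n\rceil,\qquad \tau^2=\frac{c_0}{D^2n^{1/R}\log n},\qquad \epsilon=\frac1{2592D^2},\qquad t_i=n^{i/R}.$$
The input consists of $X$ and the training lists at $\sqrt n$ and at those $t_i$, $i\le R$, that are at least $\sqrt n$.

A *slice* of a tensor is obtained by fixing some of its indices, possibly none. If a rule $m$ has mean function $\psi$ at level $t$, its *derived maps* are the unbiased estimators, at level $17Dt$, of the partial derivatives of $\psi$ of orders $0,\dots,D$.

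The algorithm has four steps.

**Step 1 (Cloning).** Let $K=2H(D+R+1)+2$. The assumption on $\sigma$ gives $K\sigma^2\le\tau^2$. Add noise to $X$ so that its noise variance is $\tau^2/K$. Then form $X+\tau(W_k-\bar W)$ for $k\le K$, where the $W_k$ are independent standard Gaussian matrices with average $\bar W$. These are $K$ independent copies of $\ell\mu'+\tau Z$. Below, $X^{(1)}$ and $X^{(2)}$ denote fresh copies in each repetition.

**Step 2 (Start without labels).** For each rule in the list at $\sqrt n$, take its mean function $\psi$ at level $\sqrt n$. Collect the tensors $U\otimes U$, where $U$ is a slice of positive order of some $\nabla^k\psi(0)$, $0\le k\le D$.

Run $D$ rounds, each with $H$ repetitions. In each repetition, form $\hat M=X^{(1)\prime}X^{(2)}/n$. For every tensor $T$ of order at least 4 present at the start of the round, add the tensor $T[\hat M]$ obtained by contracting its first two indices with $\hat M$.

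At the end, let $\mathcal M_0$ consist of the linear rules $y\mapsto Ay$ and the constant rules $y\mapsto w$, where $A$ and $w$ are nonzero matrix and vector slices of the collected tensors.

**Step 3 (Retraining).** For $i=0,\dots,R$, build a list $\mathcal W_i$ of vectors by repeating the following $H$ times. Write $t_i^+=17Dt_i$.

- If $i=0$, the candidates $Y$ are plus and minus the first row of $X^{(1)}$, with added Gaussian noise of variance $1/t_0^+-\tau^2$.
- If $i\ge1$, compute $\hat\ell=\mathrm{sgn}(X^{(1)}w)$ for each $w\in\mathcal W_{i-1}$. For each integer $S$ with $n\tau^2t_i^+\le S^2\le n^2$, form the candidate $Y=X^{(2)\prime}\hat\ell/S$, with added Gaussian noise of variance $1/t_i^+-n\tau^2/S^2$.
- Take the rules in $\mathcal M_0$ if $t_i<\sqrt n$, and the training list at $t_i$ otherwise. Apply all their derived maps, with $t=t_i$, to all candidates. Put the nonzero results in $\mathcal W_i$.

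**Step 4 (Clustering).** Choose $\hat w\in\mathcal W_R$ to maximize $\|X^{(1)}w\|/\|w\|$, and return $\mathrm{sgn}(X^{(2)}\hat w)$.

Fix $\mu\in\Theta$ and $\ell$. The analysis uses two lemmas.

**Lemma 2.5.** *With probability at least $1-D(7/8)^H$, the list $\mathcal M_0$ contains a $(t,\epsilon t/n)$-good rule for $\mu$ at every $t\in[1,\sqrt n]$.*

**Lemma 2.6.** *Let $m$ be $(t,\gamma)$-good for $\mu$, with $\gamma>0$, and let $Y\sim N(\mu,I_p/(17Dt))$. With probability at least $1/2$, some derived map of $m$ sends $Y$ to a nonzero vector $w$ with $\mathrm{snr}(w)\ge\gamma/9$.*

**Proof of Theorem 1.2.** The training lists exist by Lemma 2.2. Work on the event of Lemma 2.5, so that round $i$ of Step 3 has a $(t_i,\epsilon t_i/n)$-good rule. Call round $i$ *successful* if $\mathcal W_i$ contains a vector with
$$\mathrm{snr}(w)\ge\epsilon t_i/(9n).$$

In round 0, one of the two candidates has law $N(\mu,I_p/t_0^+)$. By Lemma 2.6, each repetition succeeds with probability at least $1/2$.

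Suppose round $i-1$ was successful, with vector $w$, and write $t=t_{i-1}$. Since $\tau^2\le\epsilon/9$, we have $\sqrt{\mathrm{snr}(w)}/\tau\ge\sqrt{t/n}$. Up to a global sign, the entries of $\hat\ell$ agree with those of $\ell$ independently, each with the same probability, which is at least
$$\Phi(\sqrt{t/n})\ge\tfrac12+0.34\sqrt{t/n}.$$
A binomial median is within 1 of the mean [Kaas 1980]. So, with probability at least $1/2$, the integer $S=\langle\hat\ell,\ell\rangle$ satisfies
$$|S|\ge0.68\sqrt{nt}-2\ge\sqrt{nt}/3 .$$

This $S$ is among the integers tried, because $\tau^2\le1/(153Dn^{1/R})$. Given $\hat\ell$, we have $X^{(2)\prime}\hat\ell\sim N(S\mu,n\tau^2I_p)$. The corresponding candidate therefore has law exactly $N(\mu,I_p/t_i^+)$. By Lemma 2.6, each repetition succeeds with probability at least $1/4$.

Thus, outside an event of probability $(D+R+1)(7/8)^H\le n^{-2}$, the list $\mathcal W_R$ contains a vector with $\mathrm{snr}\ge\epsilon/9$.

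Step 2 creates $(np)^{O(D)}$ tensors of order at most $2D+2$. Each round of Step 3 multiplies the list size by $(np)^{O(D)}$. This gives the operation count, and also $|\mathcal W_R|\le e^{C_1n}$ for an absolute constant $C_1$.

By Gaussian concentration and a union bound, the fresh noise matrix in Step 4 satisfies $\|Zw\|\le C_2\sqrt n\|w\|$ for all $w\in\mathcal W_R$, with probability at least $1-e^{-n}$. Here $C_2$ does not depend on $c_0$. On this event, $\|X^{(1)}w\|/(\sqrt n\|w\|)$ is within $C_2\tau$ of $\sqrt{\mathrm{snr}(w)}$ for every such $w$. Hence, for small $c_0$,
$$\sqrt{\mathrm{snr}(\hat w)}\ge\sqrt\epsilon/3-2C_2\tau\ge3\tau\sqrt{\log n}.$$
The output then differs from $\pm\ell$ with probability at most $n\Phi(-3\sqrt{\log n})\le n^{-3}$. The three failure probabilities add up to less than $1/n$. □

## 3 Some Extensions

### 3.1 Rare and weak sub-arrays

Theorem 2.3(b) builds barriers for structured signals from barriers for their factors. We use it for features that are indexed by an array, such as genes by tissues by times.

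Fix an integer $r\ge1$, let $p=d^r$, and let $\Theta$ consist of the arrays
$$\mu=\eta\,\mathbf 1_{A_1}\otimes\cdots\otimes\mathbf 1_{A_r},\qquad A_j\subset\{1,\dots,d\},\quad|A_j|=k .$$
Take $\sigma=1$. As in [Wang 2014], fix $\theta,\vartheta\in(0,1)$ and $\beta>0$, and let $p\to\infty$ with
$$n=p^{\theta+o(1)},\qquad k^r=p^{1-\vartheta+o(1)},\qquad\eta=p^{-\beta}.$$
With $\xi=\max\{1-2\vartheta,0\}$, define
$$f_r(\vartheta,\theta)=\frac12\min\Big\{1-\vartheta,\ \max\Big\{\xi,\ \frac\theta2+\Big(1-\frac1{2r}\Big)\xi\Big\}\Big\}.$$

**Theorem 3.1.** *If $\beta<f_r(\vartheta,\theta)$, an explicit polynomial-time algorithm recovers $\pm\ell$ with probability tending to 1, uniformly over $\Theta$. If $\beta>f_r(\vartheta,\theta)$, there are $c>0$ and priors on $\Theta$ such that, for uniform labels and large $p$, every polynomial of degree at most $p^c$ has correlation at most $p^{-c}$ with $\ell_1\ell_2$.*

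The case $r=1$ is the rare and weak model with a fixed number of signals. Here $f_1$ is the four-piece tractable boundary of [Jin 2017], and each piece comes from a specific bottleneck $t$.

| Range of $\vartheta$ | $f_1(\vartheta,\theta)$ | Bottleneck |
|---|---|---|
| $0<\vartheta<(1-\theta)/2$ | $1/2-\vartheta$ | $t\approx n$ |
| $(1-\theta)/2<\vartheta<1/2$ | $(1+\theta-2\vartheta)/4$ | $t\approx\eta^{-2}$ |
| $1/2<\vartheta<1-\theta/2$ | $\theta/4$ | $t\approx\sqrt n$ |
| $1-\theta/2<\vartheta<1$ | $(1-\vartheta)/2$ | $t\approx n$ |

Given the earlier bounds for sparse clustering, this case mainly serves as a check. It also shows that the square in Section 1.3 is needed. When $\vartheta>1/2$ and $k\eta^2\approx1$, classification takes about $k$ samples, while clustering by polynomials takes about $k^2$.

For $r\ge2$, the array structure does not move the boundary when $\vartheta\ge1/2$. It strictly improves the boundary when $(1-\theta)/2<\vartheta<1/2$. For related planted tensor models, see [Luo 2022].

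### 3.2 Discussion

The results have three limitations.

- Theorem 1.3 concerns polynomials. It is evidence about general algorithms, and algebraic methods are known to beat polynomials in some other clustering models [Zadik 2022].
- Theorem 1.2 is a reduction from clustering to classification. We make no claim about the cost of finding training lists for a general $\Theta$.
- We treat two classes with known isotropic Gaussian noise, and we do not obtain sharp constants.

## 4 Proofs

### 4.1 Proof of Lemma 2.2

Polynomial maps of degree at most $D$ form a space of dimension at most $(p+1)^{D+1}$. On this space, consider the quadratic forms
$$Q_\mu(m)=E\langle m(Y_t),\mu\rangle^2-\gamma E\|m(Y_t)\|^2,\qquad\mu\in\Theta .$$

Suppose their convex hull contains a negative definite form. Its weights define a $(t,\gamma)$-barrier on $\Theta$. Since the dimension is finite, this is also a $(t,\gamma')$-barrier for some $\gamma'<\gamma$. Hence $\Gamma_D(t)<\gamma$.

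Otherwise, separate the convex hull from the open cone of negative definite forms. The separating functional is given by a nonzero positive semidefinite matrix. Its spectral decomposition yields rules $m_1,\dots,m_M$, with $M\le(p+1)^{D+1}$, such that
$$\sum_iQ_\mu(m_i)\ge0\qquad\text{for every }\mu\in\Theta.$$
So each $\mu$ has a good rule in this list. Choosing a rule uniformly from the list shows that $\Gamma_D(t)\ge\gamma$.

The two cases are exhaustive, and both claims follow. □

### 4.2 Proof of Theorem 2.3

We first bound the effect of multiplying by $v$. Let $\psi:\mathbb R^p\to\mathbb R^p$ have degree at most $D-1$, and let $\phi(x)=\langle x,\psi(x)\rangle$. By the product rule, $\nabla^k\phi(x)$ is the sum of $x\cdot\nabla^k\psi(x)$ and $k$ arrays, each of norm $\|\nabla^{k-1}\psi(x)\|$. Also,
$$\sum_{k=1}^D\frac{k^2\|\nabla^{k-1}\psi\|^2}{k!\,t^k}\le\frac Dt\|J_t\psi\|^2 .$$
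The barrier property, read through (2.1) and (2.2), therefore gives
$$E\|J_t\phi(v)\|^2\le\bar\gamma\,E\|J_t\psi(v)\|^2,\qquad\bar\gamma=2\gamma+2D/t .\tag{4.1}$$
The same holds for $u$ at level $s$, with $\bar\alpha=2\alpha+2D/s$.

Now let $F$ have degree at most $D$, possibly with vector values. Put
$$\Psi(M)=E\,F(M+\sigma Z),\qquad P_d(u,v)=(\nabla^d\Psi)(uv'),$$
and define
$$N(a,b,c)=\sum_{j,k,d\ge0}\frac{a^jb^kc^d}{j!\,k!\,d!}\,E\big\|\nabla_v^j\nabla_u^kP_d(u,v)\big\|^2 .$$
This is a polynomial with nonnegative coefficients, of degree at most $D$ in $c$. By (2.1),
$$N(0,0,\sigma^2)=E\|F(X)\|^2 .$$
In what follows, $N$ and its derivatives are evaluated at $(a,b,c)=(1/t,1/s,\sigma^2)$ unless stated otherwise.

By the chain rule,
$$\partial_{u_i}P_d=\sum_{h=1}^pv_h\,(\partial_{ih}\nabla^d\Psi)(uv').$$
So, for fixed $u$, each entry of $\nabla_u^{k+1}P_d$ has the form $\langle v,\psi(v)\rangle$ with $\deg\psi\le D-1$. As the entry varies, the coordinates of these maps $\psi$ run exactly once through the entries of $\nabla_u^kP_{d+1}$.

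Since $u$ and $v$ are independent, we may apply (4.1) conditionally on $u$. Summing over the entries gives
$$\sum_j\frac{a^j}{j!}E\|\nabla_v^j\nabla_u^{k+1}P_d\|^2\le\bar\gamma\sum_j\frac{a^j}{j!}E\|\nabla_v^j\nabla_u^kP_{d+1}\|^2 .$$
Multiply by $b^kc^d/(k!\,d!)$ and sum over $k$ and $d$. This gives the first inequality below, and the second follows by exchanging $u$ and $v$:
$$\partial_bN\le\bar\gamma\,\partial_cN,\qquad\partial_aN\le\bar\alpha\,\partial_cN .$$

Every monomial of $N(a,b,c)-N(0,0,c)$ has $j+k\ge1$, and every monomial of $N$ has $d\le D$. Hence
$$N-N(0,0,\sigma^2)\le a\,\partial_aN+b\,\partial_bN\le\Big(\frac{\bar\alpha}t+\frac{\bar\gamma}s\Big)\frac D{\sigma^2}\,N\le\frac N2,$$
where the last step is (2.3). We conclude that
$$N(1/t,1/s,\sigma^2)\le2\,E\|F(X)\|^2 .\tag{4.2}$$

For (a), let $G$ be the unbiased estimator of $P_0$, at level $s$ in $u$ and level $t$ in $v$. By (2.1), $EG^2=N(1/t,1/s,0)$, and (4.2) applies.

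For (b), let $F$ take values in $\mathbb R^{n\times p}$. By (2.2),
$$E\langle F(X),uv'\rangle^2=\sum_d\frac{c^d}{d!}\,E\|u\cdot v\cdot P_d\|^2,$$
where the dots contract the two output indices. Use the barrier property of $u$ and then that of $v$, each time keeping only the term of order zero on the left:
$$E\|u\cdot v\cdot P_d\|^2\le\alpha\sum_k\frac{b^k}{k!}E\|v\cdot\nabla_u^kP_d\|^2\le\alpha\gamma\sum_{j,k}\frac{a^jb^k}{j!\,k!}E\|\nabla_v^j\nabla_u^kP_d\|^2 .$$
Summing over $d$ with weights $c^d/d!$ and using (4.2) proves (b). □

### 4.3 Proof of Lemma 2.4

Let $y=\ell+g/\sqrt s$. Given $y$, the labels are independent with means $\bar\ell_i=\tanh(sy_i)$. So
$$E[\langle m(y),\ell\rangle^2\mid y]\le\|m(y)\|^2(1+\|\bar\ell\|^2),\qquad\|\bar\ell\|^2\le2s^2n+2s\|g\|^2 .$$

For a polynomial $f(g)$ of degree at most $D$, integration by parts gives
$$E\|g\|^2f^2=nEf^2+2E[f\langle g,\nabla f\rangle]\le nEf^2+\tfrac12E\|g\|^2f^2+2E\|\nabla f\|^2 .$$
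The Hermite expansion gives $E\|\nabla f\|^2\le DEf^2$. Hence $E\|g\|^2f^2\le(2n+4D)Ef^2$.

Apply this to each coordinate of $m$, conditionally on $\ell$. The barrier constant is at most
$$1+2s^2n+2s(2n+4D)\le6ns+9D.\qquad\square$$

### 4.4 Proof of Lemma 2.5

Put $\rho=1/(9D\sqrt n)$. We use three terms for nonzero arrays.

- A tensor $T$ of order $2j$ is *aligned* if $|\langle T,\mu^{\otimes2j}\rangle|\ge\rho^j\|T\|$.
- A matrix $A$ is *useful* if $|\mu'A\mu|\ge\rho\|A\|/4$.
- A vector $w$ is *useful* if $\mathrm{snr}(w)\ge n^{-1/2}$.

*The initial collection contains an aligned tensor.* Let $t=\sqrt n$, so that $t/n=1/t$. Let $\psi$ be the mean function of a $(t,1/t)$-good rule from the list, and put $T_k=\nabla^k\psi(0)$.

Suppose that every slice $U$ of every $T_k$, of any order $j\ge1$, satisfies $|\langle U,\mu^{\otimes j}\rangle|\le\rho^{j/2}\|U\|$. Summing squares over slices shows that contracting any $j$ indices of $T_k$ with $\mu$ leaves an array of norm at most $\rho^{j/2}\|T_k\|$.

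Taylor's formula reads $\nabla^k\psi(\mu)=\sum_jT_{k+j}[\mu^{\otimes j}]/j!$. We have $(k+j)!/k!\le D^j$ for $k+j\le D$, and $\rho Dt=1/9$. Therefore
$$\|J_t\psi(\mu)-J_t\psi(0)\|\le\sum_{j\ge1}\frac{(\rho Dt)^{j/2}}{j!}\|J_t\psi(0)\|=(e^{1/3}-1)\|J_t\psi(0)\| .$$
Contracting the output index as well gives
$$\|\mu\cdot J_t\psi(\mu)\|\le\sqrt\rho\,e^{1/3}\|J_t\psi(0)\| .$$

On the other hand, the rule is good, so $\|\mu\cdot J_t\psi(\mu)\|\ge t^{-1/2}\|J_t\psi(\mu)\|$. Since $J_t\psi(0)\ne0$ and $\sqrt{\rho t}\le1/3$, these bounds force $e^{1/3}/3\ge2-e^{1/3}$, which is false. So some slice $U$, of order $j\le D+1$, violates the assumed bound. Then $U\otimes U$ is aligned.

*The order can be reduced.* Let $T$ be aligned, of order $2j\ge4$, and suppose it has no useful slice. For any matrix $B$,
$$\langle B,\hat M\rangle=\mu'B\mu+\frac\tau n\sum_i\ell_i\,\mu'BZ_i^{(2)}+\frac\tau n\sum_i\ell_i\,Z_i^{(1)\prime}B\mu+\frac{\tau^2}n\sum_iZ_i^{(1)\prime}BZ_i^{(2)} .\tag{4.3}$$
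The four terms are orthogonal, so
$$E\langle B,\hat M\rangle^2=(\mu'B\mu)^2+\frac{\tau^2}n\big(\|B'\mu\|^2+\|B\mu\|^2\big)+\frac{\tau^4}n\|B\|^2 .$$

Sum this over the slices $B$ of $T$ in its first two indices. None of these matrices is useful, and neither are their rows and columns. For small $c_0$, we get
$$E\|T[\hat M]\|^2\le\Big(\frac{\rho^2}{16}+\frac{3\tau^2}n\Big)\|T\|^2\le\frac{\rho^2}8\|T\|^2 .$$
By Markov's inequality, $\|T[\hat M]\|\le\rho\|T\|$ with probability at least $7/8$.

Next apply (4.3) to the matrix $B$ obtained by contracting the last $2j-2$ indices of $T$ with $\mu$. The second term is a centered Gaussian. Given $Z^{(2)}$, so is the sum of the last two terms. With probability at least $1/4$, neither has the sign opposite to $\mu'B\mu$. In that case,
$$|\langle T[\hat M],\mu^{\otimes(2j-2)}\rangle|=|\langle B,\hat M\rangle|\ge|\mu'B\mu|\ge\rho^j\|T\| .$$
Hence $T[\hat M]$ is aligned with probability at least $1/8$.

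An aligned matrix is useful, and at most $D$ reductions are needed to reach one. So, with probability at least $1-D(7/8)^H$, some collected tensor has a useful slice.

*A useful slice gives good rules.* Let $1\le t\le\sqrt n$. A useful vector is a $(t,t/n)$-good constant rule. For a useful matrix $A$, the rule $y\mapsto Ay$ has ratio at least
$$\frac{(\mu'A\mu)^2}{\|A\mu\|^2+\|A\|^2/t}.$$
If $\|A\mu\|^2\le\|A\|^2/t$, this is at least $\rho^2t/32=\epsilon t/n$. Otherwise some row of $A$ has $\mathrm{snr}\ge1/t\ge n^{-1/2}$, and that row is a useful vector. □

### 4.5 Proof of Lemma 2.6

Let $\psi$ be the mean function of $m$ at level $t$, and put $J=J_t\psi(\mu)$. Let $\hat J$ be the unbiased estimator of $J_t\psi$ at level $t^+=17Dt$, evaluated at $Y$. Its $\mathbb R^p$-valued components are positive multiples of the outputs of the derived maps.

By (2.1) and the binomial theorem,
$$E\|\hat J\|^2=\sum_{k,j}\frac{\|\nabla^{k+j}\psi(\mu)\|^2}{k!\,t^k\,j!\,(t^+)^j}=\sum_{d\le D}\frac{\|\nabla^d\psi(\mu)\|^2}{d!\,t^d}\Big(1+\frac1{17D}\Big)^d\le\frac{17}{16}\|J\|^2 .$$
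So $E\|\hat J-J\|^2\le\|J\|^2/16$. The same computation for $\langle\mu,\psi\rangle$, with $\mu$ held fixed, gives $E\|\mu\cdot\hat J-\mu\cdot J\|^2\le\|\mu\cdot J\|^2/16$.

By Chebyshev's inequality, with probability at least $1/2$ we have both
$$\|\hat J\|\le\tfrac32\|J\|\qquad\text{and}\qquad\|\mu\cdot\hat J\|\ge\tfrac12\|\mu\cdot J\|\ge\tfrac12\sqrt\gamma\,\|J\|>0 .$$
Then $\|\mu\cdot\hat J\|^2\ge(\gamma/9)\|\hat J\|^2>0$. Some nonzero component of $\hat J$ must satisfy the same inequality. □

### 4.6 Proof of Theorem 3.1

Put
$$\kappa_1=1+k^2/d,\qquad\kappa=\kappa_1^r=p^{\xi+o(1)},\qquad t^*=\eta^{-2}\kappa_1^{-(r-1)} .$$
Below, $L$ denotes a factor of the form $(CD)^C$, where $C$ depends only on $r$ and may change from line to line. We write $x\ll y$ if $y/x$ is at least a positive power of $p$.

*Upper bounds on the curve.* Clearly $\Gamma_D(t)\le\eta^2k^r$. We claim that also
$$\Gamma_D(t)\le L\eta^2\kappa\qquad\text{for }t\le t^*/L.\tag{4.4}$$

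Take $k$ disjoint blocks of size $b=\lfloor d/k\rfloor$. Form $A$ by choosing one index uniformly from each block, and let $u=\mathbf 1_A$. Observe $y=u+g/\sqrt t$ with $t=1/(D+1)$.

The posterior is a product over blocks, and its covariance is at most the identity. By the inequality of arithmetic and geometric means, its mean $\pi$ satisfies, within each block,
$$\pi_j=\frac{e^{ty_j}}{\sum_ie^{ty_i}}\le\frac1b\,e^{t+\sqrt t(g_j-\bar g)},$$
where $\bar g$ is the block average. By Minkowski's inequality, conditionally on $u$, the $L^{D+1}$ norm of $\|\pi\|^2$ is at most $e^3k/b$.

Gaussian hypercontractivity states that $\|f\|_{L^q}\le(q-1)^{D/2}\|f\|_{L^2}$ for $q\ge2$ and $\deg f\le D$ [Janson 1997]. Using it with $q=2+2/D$, together with Hölder's inequality, gives
$$E\langle m(y),u\rangle^2\le E\big[(1+\|\pi\|^2)\|m(y)\|^2\big]\le(1+e^5k/b)\,E\|m(y)\|^2 .$$
Since $k/b\le2k^2/d$, the law of $u$ is a $(1/L,L\kappa_1)$-barrier.

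Suppose that the tensor product of $j$ independent copies of $u$ is a $(\kappa_1^{-(j-1)}/L,\ L\kappa_1^j)$-barrier. For this product and one more copy, (2.3) holds with $\sigma^2=L\kappa_1^j$. By Theorem 2.3(b), the product of $j+1$ copies is a $(\kappa_1^{-j}/L,\ L\kappa_1^{j+1})$-barrier. Induction and scaling by $\eta$ give (4.4).

*Explicit rules.* The constant rule $m=\mathbf 1$ has ratio $\eta^2k^{2r}/p$ at every $t$. For $t\ge p^\delta t^*$, with $\delta>0$ fixed, we construct a rule of bounded degree with ratio $(1-o(1))\eta^2k^r$. Fix an integer $h>1/\delta$.

If $k^2\le d$, let $m$ be the entrywise $h$-th power of $Y_t/\eta$. The noise in $Y_t/\eta$ has variance $O(p^{-\delta})$.

If $k^2>d$, sum the entries of $Y_t$ whose $j$-th index is $i$, and divide by $\eta k^{r-1}$. The result $V^{(j)}_i$ is Gaussian, with mean $\mathbf 1_{A_j}(i)$ and variance $O(p^{-\delta})$. Put
$$m_{i_1\dots i_r}=\prod_{j=1}^r\big(V^{(j)}_{i_j}\big)^h.$$

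In both cases, Hölder's inequality shows that each entry of $m$ is $1+o(1)$ in $L^2$ on the support of $\mu$. Off the support, its second moment is $O(p^{-\delta h})$. So $E\|m-\mu/\eta\|^2=o(k^r)$, which gives the stated ratio.

*Possibility.* Let $\beta<f_r$. Then $\eta^2k^r\gg1$, and one of the following cases occurs.

- If $2\beta<\xi$, the constant rule is $(t,t/n)$-good for all $t\le n$.
- If $2\beta\ge\xi>0$, then $n\eta^2\kappa\gg t^*$. The constant rule covers $t\le n\eta^2k^{2r}/p$, and the second rule covers the remaining $t\le n$.
- If $\xi=0$, then $\sqrt n\gg t^*$, and the second rule covers all of $[\sqrt n,n]$.

So $\Lambda_D\ge1$ for a fixed $D$, with explicit training lists.

Apply this conclusion with some $\beta'\in(\beta,f_r)$ in place of $\beta$. After rescaling, the data follow the model with exponent $\beta'$ and $\sigma=p^{\beta-\beta'}\ll1$. Theorem 1.2, with a large fixed $R$, gives the first claim.

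*Impossibility.* Let $\beta>f_r$ and $D=\lfloor p^c\rfloor$, with $c$ small. If $2\beta>1-\vartheta$, then $\Gamma_D(n)\le\eta^2k^r<1$.

Otherwise $\eta^2\kappa\ll1$ and $n\eta^2\kappa\ll t^*$. Since $\eta^2\kappa t^*=\kappa_1\ge1$, the second relation also gives $(t^*)^2\gg n$. So $t=\min\{n,t^*/L\}$ lies in $[\sqrt n,n]$, and (4.4) gives $\Gamma_D(t)<t/n$. In both cases, $\Lambda_D<1$.

Apply this conclusion with some $\beta'\in(f_r,\beta)$ in place of $\beta$. After rescaling, $\sigma=p^{\beta-\beta'}\gg1$. Theorem 1.3 gives the second claim once $c$ is small enough. □
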